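# Non-Local Means from Few Weights: Optimal Sampling Complexity for General Spatial Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Monte Carlo non-local means (MCNLM) algorithm of Chan, Zickler and Lu evaluates $k$ random similarity weights per pixel. Its mean squared error is $O(1/(k\mu))$, where $\mu$ bounds the average patch similarity from below. We determine how far this can be improved for internal denoising when cost is the number of weights evaluated. For arbitrary spatial weights, the samples that MCNLM already draws give error at most $6/(k\mu)^2$ on average over the pixels. For a shift-invariant window with weights $b_j$ of total $B$, the number of evaluations per pixel that is necessary and sufficient for root mean squared error $\varepsilon$ has order $\sum_j\min\{1,b_j/(\varepsilon\mu B)\}$. The lower bound covers adaptive algorithms. It assumes that $\varepsilon$ is small, the sum is large, $\mu\le1/2$, and the self-weight is at most $\mu B$, and it uses patches of dimension proportional to the sum. We also show that the improvement requires long-range information: without a window, and for small $\mu$, estimators that read $o(\log n/\log k)$ hops of the sample graph on $n$ pixels cannot beat the rate of MCNLM.

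## I. Introduction

### A. Background and Motivation

Let $\mathbf x_1,\dots,\mathbf x_n\in[0,1]^d$ be patches with center values $x_1,\dots,x_n$. In internal denoising, the non-local means (NLM) filter [1] returns

$$
z_i=\frac{\sum_j w_{ij}x_j}{\sum_j w_{ij}},\qquad w_{ij}=b_{ij}K_{ij},\qquad K_{ij}=e^{-\|\mathbf x_i-\mathbf x_j\|_\Lambda^2/(2h_r^2)},
\tag{1}
$$

where $\Lambda$ is a positive diagonal matrix and $h_r$ is a bandwidth. The *spatial weights* $b_{ij}\in[0,1]$ are known in advance. Each *range weight* $K_{ij}$ requires a patch comparison.

Chan, Zickler and Lu [2] make each comparison independently with some probability, and estimate $z_i$ by a ratio of two reweighted sums. With $k$ uniform samples per pixel and average weight $\mu$, they bound the mean squared error (MSE) by

$$
e^{-k}+\frac{52}{3k\mu}.
\tag{2}
$$

They also show that a water-filling choice of the probabilities minimizes their tail bound.

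These results concern one estimator, which treats the pixels as $n$ unrelated problems. The range weights, however, form a single positive semidefinite matrix, so comparisons made for one pixel constrain the weights of the others. We ask how much this is worth, and whether water-filling remains a good design once all estimators and all adaptive sampling rules are allowed.

### B. Related Work

*1. Shared reference patches.* When $b_{ij}\equiv1$, it is known that the Monte Carlo rate can be beaten by comparing every pixel with the same small set of patches. Nyström approximation [3], [4, Sec. 1.1.2] and discrepancy-based thinning [5], [6] approximate kernel averages within $1/k$, up to logarithmic or dimension-dependent factors. One would expect these methods to extend to box and Gaussian windows tile by tile. Their guarantees do not cover a general matrix $(b_{ij})$, where each pixel averages over a different distribution. For that problem we know of no earlier dimension-free guarantee beyond the Monte Carlo rate.

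*2. Matrix prediction.* Max-norm completion from $k$ entries per row has entrywise MSE $\widetilde O(1/k)$ [7]. Inserted directly into (1), this bound gives no better than the Monte Carlo rate. We use predictions as control variates instead, following the difference estimator of survey sampling [8] and its sequential form [9]. Our predictor is the log-determinant projection used in metric learning [10]. Christiano [11] showed that a log-determinant potential learns pairwise quantities at constant cost per item, and our Lemma 1 is a noiseless instance of that idea. Our faster variant uses matrix exponentiated gradient [12], [13] and the sketching device of [14].

*3. Lower bounds.* Fernández, Woodruff and Yasuda [15] use hidden clusters of two sizes to bound the query complexity of kernel ridge regression. Theorem 2 builds on this idea and ties the cluster sizes to the water level of an arbitrary window. Gaps between local and global estimation on tree-like graphs, of the kind in Theorem 3, are known for synchronization problems [16].

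*4. Methods that read coordinates.* Hashing improves the dependence on $\mu$ by preprocessing the patches themselves [17]. Such methods lie outside our cost model.

### C. Contributions

*1. A squared error bound from the same samples.* For every matrix of spatial weights, we give an estimator that uses only the samples of MCNLM. On average over the pixels, it replaces the bound $O(1/(k\mu))$ by $6/(k\mu)^2$ (Theorem 1). No assumption on dimension or spectral decay is needed.

*2. Optimality of water-filling.* Under mild conditions on the budget, on $\mu$ and on the self-weights, no adaptive algorithm improves on this by more than constant factors, in the worst case over patches of dimension $O(k)$ (Theorem 2). For shift-invariant windows this gives a closed formula for the number of weights required (Corollary 1).

*3. A barrier for local estimators.* For uniform sampling and small $\mu$, the rate (2) is optimal among estimators that use only the weights within $o(\log n/\log k)$ hops of the pixel (Theorem 3).

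The savings are in weight evaluations. Our estimators do more arithmetic than MCNLM, and we claim no speed-up when comparisons are cheap. As in the analysis of [2], patches are arbitrary vectors. The hard instances are not claimed to be overlapping patches of one grayscale image.

Section II describes the estimator, Section III analyzes it, and Section IV states the lower bounds. All proofs are in the Appendix.

## II. Predictive Monte Carlo Non-Local Means

**Notation.** Put $B_i=\sum_jb_{ij}>0$ and $D_i=\sum_jw_{ij}$. For fixed spatial weights, $\mathcal C_\mu$ is the class of instances, with any $d$, $\Lambda$ and $h_r$, such that $D_i\ge\mu B_i$ for all $i$. The MSE of an output $Z_1,\dots,Z_n$ is $\frac1n\sum_i\mathbb E(Z_i-z_i)^2$, where the expectation is over the randomness of the algorithm. A window is *shift-invariant* if the pixels form a periodic grid and $b_{ij}$ depends only on $j-i$. For $i\ne j$, let $\mathbf u_{ij}=(\mathbf e_i-\mathbf e_j)/\sqrt2\in\mathbb R^n$.

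### A. The Sampling Process

An algorithm is given the spatial weights and the center values. It learns anything else about the patches by evaluating range weights, at unit cost each.

MCNLM evaluates $K_{ij}$ when $I_{ij}=1$, where the $I_{ij}$ are independent Bernoulli variables with means

$$
p_{ij}=\min\{1,\tau_ib_{ij}\},\qquad\tau_i>0.
\tag{3}
$$

This is the water-filling pattern of [2, Theorem 2], where an additional lower cutoff appears but is never active. We say that the pattern has *budget* $k$ if $\sum_jp_{ij}=k$ for every $i$. In that case $\tau_iB_i\ge k$.

### B. The Algorithm

The matrix $A^*=K+\mathbf I$ satisfies $\mathbf u_{ij}^TA^*\mathbf u_{ij}=2-K_{ij}$. We keep an approximation $A$ of $A^*$, use it to predict each weight, and apply Monte Carlo estimation only to the prediction error.

**Algorithm 1 (Predictive MCNLM).** Set $A=2\mathbf I$ and $\widetilde w_{ii}=b_{ii}$. Set $\widetilde w_{ij}=0$ when $b_{ij}=0$. Visit the remaining pairs $(i,j)$ in any fixed order, writing $\mathbf u=\mathbf u_{ij}$.

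1. Let $\alpha=\mathbf u^TA\mathbf u$, and let $\bar\alpha$ be the point of $[1,2]$ nearest to $\alpha$. Predict $\widehat K_{ij}=2-\bar\alpha$.
2. Set
$$
\widetilde w_{ij}=b_{ij}\Big(\widehat K_{ij}+\frac{I_{ij}}{p_{ij}}\big(K_{ij}-\widehat K_{ij}\big)\Big).
\tag{4}
$$
3. If $I_{ij}=1$, put $a=2-K_{ij}$ and update
$$
A\leftarrow A+\frac{a-\alpha}{\alpha^2}\,A\mathbf u\mathbf u^TA.
$$

Finally, let $F_i(t)=\sum_j\widetilde w_{ij}(x_j-t)$ and output

$$
Z_i=\begin{cases}
0,&F_i(0)\le0,\\
1,&F_i(0)>0\text{ and }F_i(1)\ge0,\\
\sum_j\widetilde w_{ij}x_j\big/\sum_j\widetilde w_{ij},&\text{otherwise.}
\end{cases}
\tag{5}
$$

The first two cases are needed because the estimated weights can be negative.

## III. Performance Analysis

### A. Prediction Bound

The total squared prediction error on the sampled pairs stays bounded however many pairs are sampled.

**Lemma 1.** *For every outcome of the sampling,*

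$$
\sum_{i\ne j}I_{ij}\big(K_{ij}-\widehat K_{ij}\big)^2\le(8\ln2)\,n<6n.
$$

*Proof.* See Appendix A.

### B. General Error Bound

**Theorem 1.** *For all patches, all spatial weights and every pattern (3), Algorithm 1 satisfies*

$$
\frac1n\sum_{i=1}^n(\tau_iD_i)^2\,\mathbb E(Z_i-z_i)^2\le6.
\tag{6}
$$

*In particular, with budget $k$ its MSE on $\mathcal C_\mu$ is at most $6/(k\mu)^2$.*

*Proof.* See Appendix B.

**Remark 1.** Setting every prediction to zero gives back MCNLM, with the self-weight included exactly. The calculation in Appendix B then yields $\mathbb E(Z_i-z_i)^2\le1/(\tau_iD_i)$. Thus (6) squares the Monte Carlo bound, but only on average over the pixels.

**Remark 2.** The proof uses only that $K$ is positive semidefinite, with unit diagonal and entries in $[0,1]$. It therefore also covers the intensity-based patterns of [2]. There, the Gaussian weight of a one-dimensional projection is moved into $b_{ij}$, and what remains is the Gaussian kernel of the complementary projection. For external denoising of $m$ patches against $n$ references, the same proof bounds the sum in (6) by $6(m+n)$. This is of little use when $n$ greatly exceeds $m$.

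### C. Special Case: Shift-Invariant Windows

Algorithm 1 spends $O(n^2)$ operations per sample. For shift-invariant windows, the total work can be made nearly linear in $n$, at the price of a logarithm in the error.

**Proposition 1.** *Let the window be shift-invariant, $n\ge2$, and let (3) have budget $k\ge1$ and a common level $\tau$. Some estimator that evaluates only the sampled weights satisfies (6) with $O(\log n)$ in place of $6$. It uses $O(nk^4\log n)$ further arithmetic operations and random draws in expectation.*

*Proof.* See Appendix C.

## IV. Optimal Sampling Patterns

### A. Lower Bound for Adaptive Algorithms

We now let each evaluation depend on all earlier answers. The algorithm may also compare pairs with $b_{ij}=0$.

**Theorem 2.** *Fix any spatial weights, a pattern (3) of budget $k\ge100$, and $0<\mu\le1/2$. Put $\kappa_i=\mu\tau_iB_i$, and assume that $\kappa_i\ge1$ and $b_{ii}\le\mu B_i$ for all $i$. Suppose that a randomized adaptive algorithm makes at most $2^{-19}kn$ evaluations in expectation on each instance of $\mathcal C_\mu$. Then for some instance of $\mathcal C_\mu$ with binary patches, $d\le17k$ and $\Lambda=\mathbf I/d$,*

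$$
\frac1n\sum_{i=1}^n\kappa_i^2\,\mathbb E(Z_i-z_i)^2\ge2^{-18}.
\tag{7}
$$

*Proof.* See Appendix D.

By Theorem 1, Algorithm 1 keeps the left side of (7) at most $6$ throughout $\mathcal C_\mu$. The condition $\kappa_i\ge1$ holds whenever $k\mu\ge1$. We have not optimized the constants.

**Corollary 1 (Sampling Complexity).** *Consider a shift-invariant window with weights $b_j$ of total $B$. Let $0<\mu\le1/2$, and assume that the self-weight is at most $\mu B$. Put*

$$
k_\varepsilon=\sum_j\min\Big\{1,\frac{b_j}{\varepsilon\mu B}\Big\}.
\tag{8}
$$

*There are absolute constants $c,C>0$ such that, if $\varepsilon\le c$ and $k_\varepsilon\ge C$, the least worst-case expected number of evaluations per pixel that guarantees MSE at most $\varepsilon^2$ on $\mathcal C_\mu$ lies between $c\,k_\varepsilon$ and $\sqrt6\,k_\varepsilon$.*

*Proof.* See Appendix E.

For comparison, the bound of Remark 1 asks for $k_{\varepsilon^2}$ evaluations.

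**Example 1.** For a box window of $N$ pixels, $k_\varepsilon=\min\{N,1/(\varepsilon\mu)\}$. On a sufficiently large planar grid, take the window $|t|^{-\beta}$ over offsets $t\ne0$, with fixed $\beta>2$ and self-weight zero. Then $k_\varepsilon$ has order $(\varepsilon\mu)^{-2/\beta}$.

**Remark 3.** The dimension in Theorem 2 has to grow linearly with $k$. An adaptive algorithm can maintain an affine basis of the patches seen so far and compare each new patch with that basis. Since exact weights reveal distances, $(d+1)n$ evaluations determine all of $K$.

### B. Lower Bound for Local Estimators

Let $b_{ij}\equiv1$ and $p_{ij}=k/n$. The *sample graph* $G$ joins distinct pixels $i$ and $j$ when $I_{ij}=1$ or $I_{ji}=1$. An estimator is *$R$-local* if $Z_i$ depends only on $G$, the center values, independent randomness, and the weights of those edges whose endpoints are both within distance $R$ of $i$. MCNLM is $1$-local. Any procedure that exchanges messages along sampled pairs for $R-1$ rounds is $R$-local.

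**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $b_{ij}\equiv1$, $0<\mu\le e^{-5}$, $k\ge1/\mu$, $R\ge1$ and $n\ge C(2k)^{2R+1}$. Under uniform sampling, every $R$-local estimator has MSE at least $c/(k\mu)$ on some instance of $\mathcal C_\mu$ with $d=O(1/\mu)$.*

*Proof.* See Appendix F.

## V. Conclusion

Measured in weight evaluations, and under the conditions of Theorem 2, the sampling pattern of [2] is optimal up to constants among all adaptive schemes. Its estimator can be improved quadratically, and no further. Under uniform sampling, that improvement requires information from distant parts of the sample graph. We leave open whether (6) can be attained in nearly linear time without the logarithm of Proposition 1.

## Appendix

### A. Proof of Lemma 1

For $A\succ0$, let $\Phi(A)=\operatorname{tr}(A^*A^{-1})+\ln\det A$. Apply $t-\ln t\ge1$ to the eigenvalues of $A^*A^{-1}$ and use $A^*\succeq\mathbf I$. This gives $\Phi(A)\ge n+\ln\det A^*\ge n$. Initially, $\Phi(2\mathbf I)=n+n\ln2$.

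An update replaces $A$ by

$$
A'=A^{1/2}\Big(\mathbf I+\frac{a-\alpha}{\alpha^2}\mathbf y\mathbf y^T\Big)A^{1/2},\qquad\mathbf y=A^{1/2}\mathbf u,\quad\|\mathbf y\|^2=\alpha.
$$

The middle factor has eigenvalue $a/\alpha>0$ along $\mathbf y$ and is the identity on its orthogonal complement. Hence $A'\succ0$ and

$$
\det A'=\frac a\alpha\det A,\qquad(A')^{-1}=A^{-1}+\Big(\frac1a-\frac1\alpha\Big)\mathbf u\mathbf u^T.
$$

Since $\mathbf u^TA^*\mathbf u=a$, the potential falls by $\psi(a/\alpha)$, where $\psi(t)=t-1-\ln t$.

The point $\bar\alpha$ lies between $\alpha$ and $a$, so $\psi(a/\alpha)\ge\psi(a/\bar\alpha)$. The second derivative of $-\ln t$ is at least $1/4$ on $[1,2]$, so Taylor's theorem gives

$$
\psi(a/\bar\alpha)=-\ln a+\ln\bar\alpha+\frac{a-\bar\alpha}{\bar\alpha}\ge\frac{(a-\bar\alpha)^2}8=\frac{(K_{ij}-\widehat K_{ij})^2}8.
$$

The total fall is at most $n\ln2$, which proves the lemma. ∎

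### B. Proof of Theorem 1

**Lemma 2.** *If the errors $\widetilde w_{ij}-w_{ij}$ in row $i$ have mean zero and are uncorrelated, then (5) satisfies*

$$
D_i^2\,\mathbb E(Z_i-z_i)^2\le\sum_j\mathbb E(\widetilde w_{ij}-w_{ij})^2.
$$

*Proof.* Let

$$
\Delta(t)=\sum_j(\widetilde w_{ij}-w_{ij})(x_j-t)=F_i(t)-D_i(z_i-t).
$$

In the three cases of (5) we have, respectively, $\Delta(0)\le-D_iz_i$, $\Delta(1)\ge D_i(1-z_i)$, and $F_i(Z_i)=0$ with $Z_i\in(0,1)$. In each case $D_i|Z_i-z_i|\le|\Delta(Z_i)|$. Since $\Delta$ is affine, $\Delta(Z_i)^2\le\Delta(0)^2+\Delta(1)^2$. Take expectations and use $x_j^2+(1-x_j)^2\le1$. ∎

By (4),

$$
\widetilde w_{ij}-w_{ij}=b_{ij}\Big(\frac{I_{ij}}{p_{ij}}-1\Big)\big(K_{ij}-\widehat K_{ij}\big).
$$

The prediction depends only on earlier indicators. These errors are therefore martingale differences, and so are uncorrelated with mean zero.

Either $p_{ij}=1$ or $p_{ij}=\tau_ib_{ij}$. In both cases $\tau_i^2b_{ij}^2(1-p_{ij})/p_{ij}\le p_{ij}$. Consequently,

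$$
\tau_i^2\,\mathbb E(\widetilde w_{ij}-w_{ij})^2\le p_{ij}\,\mathbb E\big(K_{ij}-\widehat K_{ij}\big)^2=\mathbb E\Big[I_{ij}\big(K_{ij}-\widehat K_{ij}\big)^2\Big].
\tag{9}
$$

Summing over the pairs and applying Lemmas 1 and 2 gives (6). On $\mathcal C_\mu$ we have $\tau_iD_i\ge k\mu$, which gives the last claim. ∎

### C. Proof of Proposition 1

We use three standard facts:

- The Golden–Thompson inequality: $\operatorname{tr}e^{H+Q}\le\operatorname{tr}(e^He^Q)$ for symmetric $H,Q$.
- Klein's inequality: $\operatorname{tr}(e^H-A^*H)\ge\operatorname{tr}(A^*-A^*\ln A^*)$ for symmetric $H$ and $A^*\succ0$.
- The tail bound $\Pr[\,|\chi_J^2/J-1|>t\,]\le2e^{-Jt^2/8}$ for $0<t<1$.

*The predictor.* Pack the nonzero offsets greedily into $T\le2k+1$ classes, each with total sampling probability at most $1$. We process the pairs $e=(i,j)$ with $b_e>0$ one class at a time. We maintain a sparse symmetric matrix $H$, initially zero, and will see that $\|H\|\le T/4$ throughout.

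Put $\delta=k^{-1/2}$. Choose a Taylor polynomial $P$ of $e^{t/2}$, of degree $O(k)$, with relative error at most $\delta/10$ on $|t|\le T/4$. At the start of each class, compute $V=P(H)\Gamma/\sqrt J$, where $\Gamma$ is a fresh $n\times J$ standard Gaussian matrix. For pairs in the class, define

$$
\alpha_e=\mathbf u_e^Te^H\mathbf u_e,\qquad\widetilde\alpha_e=\|V^T\mathbf u_e\|^2.
$$

For a suitable $J=O(k\log n)$, the tail bound and a union bound give

$$
|\alpha_e-\widetilde\alpha_e|\le\delta\,\widetilde\alpha_e\quad\text{for all pairs in all classes,}
\tag{10}
$$

except with probability $n^{-2}$. Let $\bar\alpha_e$ be the point of $[1,2]$ nearest to $\widetilde\alpha_e$, and predict $\widehat K_e=2-\bar\alpha_e$. Write $a_e=2-K_e$ and $r_e=a_e-\bar\alpha_e\in[-1,1]$.

Let $S$ be the set of sampled pairs in the class. For $e=(i,j)\in S$, let $\nu_e$ be the number of pairs of $S$ containing $i$ plus the number containing $j$. At the end of the class, add to $H$ the matrix

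$$
Q=\frac14\sum_{e\in S}\frac{r_e}{\nu_e}\mathbf u_e\mathbf u_e^T.
$$

*The prediction error.* Since $\mathbf u_e\mathbf u_e^T\preceq\mathbf e_i\mathbf e_i^T+\mathbf e_j\mathbf e_j^T$, the matrix with columns $\mathbf u_e/\sqrt{\nu_e}$ has norm at most $1$. It follows that

$$
\|Q\|\le\frac14,\qquad Q^2\preceq\frac1{16}\sum_{e\in S}\frac{r_e^2}{\nu_e}\mathbf u_e\mathbf u_e^T.
$$

The first bound gives $\|H\|\le T/4$. Let $\Psi(H)=\operatorname{tr}(e^H-A^*H)$. Golden–Thompson and $e^Q\preceq\mathbf I+Q+Q^2$ give

$$
\Psi(H+Q)-\Psi(H)\le\sum_{e\in S}\frac1{4\nu_e}\Big[r_e\alpha_e\Big(1+\frac{r_e}4\Big)-r_ea_e\Big].
$$

If $r_e>0$, then $\bar\alpha_e<2$ and so $\widetilde\alpha_e\le\bar\alpha_e$. If $r_e<0$, then $\bar\alpha_e>1$ and so $\widetilde\alpha_e\ge\bar\alpha_e$. In both cases (10) implies $r_e\alpha_e\le r_e\bar\alpha_e+2\delta|r_e|$. The bracket is then at most

$$
-\tfrac12r_e^2+\tfrac52\delta|r_e|\le-\tfrac14r_e^2+\tfrac{25}4\delta^2.
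$$

We have $\Psi(0)=n$, $\operatorname{tr}A^*=2n$ and $\|A^*\|\le n+1$. By Klein's inequality, $\Psi$ falls by at most $2n\ln(n+1)$ in total. Hence, under (10),

$$
\sum_{e\text{ sampled}}\frac{r_e^2}{\nu_e}\le32n\ln(n+1)+25\delta^2\sum_eI_e.
$$

The left side never exceeds $n^2$, and $\mathbb E\sum_eI_e\le kn$. Its expectation is therefore $O(n\log n)$.

Within a class, each pixel has on average at most one outgoing and one incoming sampled pair. Given the earlier classes, $\Gamma$ and $I_e=1$, the value $r_e$ is fixed and $\nu_e$ has mean at most $6$. Jensen's inequality gives $\mathbb E\sum_eI_er_e^2=O(n\log n)$.

*The estimate.* To avoid forming every prediction, draw further independent indicators $I'_e$ with means $p'_e=\min\{1,kp_e\}$. Replace (4) by

$$
\widetilde w_e=b_e\Big(\frac{I'_e}{p'_e}\widehat K_e+\frac{I_e}{p_e}\big(K_e-\widehat K_e\big)\Big).
$$

This requires no additional evaluations, and the errors remain martingale differences. The right side of (9) gains at most $\tau^2b_e^2(1-p'_e)/p'_e\le p_e/k$, and these terms sum to at most $n$. Lemma 2 now gives the error bound.

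*The cost.* Geometric skipping within each offset lists the selected pairs in expected time $O(nk^2)$. Their predictions cost $O(nk^2J)$. The matrix $H$ has $O(nk)$ nonzero entries in expectation, so computing all the matrices $V$ costs $O(T\cdot k\cdot J\cdot nk)=O(nk^4\log n)$. ∎

### D. Proof of Theorem 2

*The instances.* Put

$$
q=\lfloor k/100\rfloor\ge k/200,\qquad q'=\lceil4k\rceil,\qquad s=\lfloor q/32\rfloor.
$$

Let $d\le17k$ be the least power of two with $d\ge2(q+q'+1)$. The patches will be rows of the Sylvester–Hadamard matrix of order $d$, written with entries $0$ and $1$. A nonconstant column serves as the center, so half of the rows have each center value.

Distinct rows differ in exactly $d/2$ places. We can therefore choose $h_r$ so that $K_{ij}=1$ for equal patches and $K_{ij}=\mu$ otherwise. All such instances lie in $\mathcal C_\mu$.

For each center value, designate $q$ rows as *common*, $q'$ others as *rare*, and one more as *spare*. Draw the patches independently: choose a fair center bit, choose common or rare with equal probability, and choose a uniform row of that kind with that center. It suffices to prove (7) on average over this prior.

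*A coupling.* Fix $i$, and drop this index from $B_i,\tau_i,\kappa_i$. Draw the algorithm's random seed, all patches other than the $i$th, and the bit $x_i$. Then draw a uniform common row $\ell$ and a uniform rare row $\ell'$, both with center $x_i$. Let $\mathcal I$, $\mathcal I'$ and $\mathcal I^0$ be the instances in which patch $i$ is $\ell$, $\ell'$ and the spare row with that center, respectively. They have the same center values, and the prior is the equal mixture of the laws of $\mathcal I$ and $\mathcal I'$.

Define

$$
W=\sum_{j\ne i}b_{ij}\mathbb 1\{x_j\ne x_i\},\qquad
m=\sum_{j\ne i}b_{ij}\mathbb 1\{\mathbf x_j=\ell\},\qquad
m'=\sum_{j\ne i}b_{ij}\mathbb 1\{\mathbf x_j=\ell'\}.
$$

Consider five events.

1. *$W\ge B/4$.* By symmetry, $W\ge(B-b_{ii})/2\ge B/4$ with probability at least $1/2$.

2. *$\tau m\ge2$.* We have $\tau m\ge\sum_{j\ne i}p_{ij}\mathbb 1\{\mathbf x_j=\ell\}$. Given $\ell$, this is a sum of independent variables in $[0,1]$, with mean $\lambda\ge(k-1)/(4q)\ge24$ and variance at most $\lambda$. By Chebyshev's inequality, the event fails with probability at most $\lambda/(\lambda-2)^2<1/16$.

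3. *$\tau m'<1$.* The event fails with probability at most $\mathbb E\min\{1,\tau m'\}\le\sum_jp_{ij}/(4q')\le1/16$.

4. *In the run on $\mathcal I^0$, none of the first $s$ evaluations involving $i$ compares it with a patch equal to $\ell$ or $\ell'$.* This run is determined before $\ell$ and $\ell'$ are drawn. The event fails with probability at most $s/q+s/q'\le1/16$.

5. *The run on $\mathcal I$ makes at most $s$ evaluations involving $i$.* Each evaluation involves at most two pixels, and the law of $\mathcal I$ is at most twice the prior. Averaged over $i$, the expected number of such evaluations is thus at most $2^{-17}k$. Since $s+1\ge k/6400$, Markov's inequality bounds the average failure probability by $6400\cdot2^{-17}<1/16$.

On average over $i$, all five events hold together with probability at least $1/4$. Suppose that they do.

*The outputs agree.* By event 4, the three runs receive identical answers until they request an $(s+1)$st evaluation involving $i$. By event 5, no such request occurs. The runs therefore return the same $Z_i$.

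*The targets differ.* Let $D^0=b_{ii}+\mu(B-b_{ii})\le2\mu B$. The NLM values $z$ and $z'$ at pixel $i$ in $\mathcal I$ and $\mathcal I'$ satisfy

$$
|z-x_i|=\frac{\mu W}{D^0+(1-\mu)m},\qquad|z'-x_i|=\frac{\mu W}{D^0+(1-\mu)m'}.
$$

Events 1–3, together with $\tau D^0\le2\kappa$ and $\kappa\ge1$, give

$$
|z-z'|\ge\frac\kappa4\Big(\frac1{\tau D^0+(1-\mu)}-\frac1{\tau D^0+2(1-\mu)}\Big)\ge\frac\kappa4\cdot\frac{1/2}{(3\kappa)(4\kappa)}=\frac1{96\kappa}.
$$

The average of $(Z_i-z)^2$ and $(Z_i-z')^2$ is at least $(z-z')^2/4$. The prior average of the left side of (7) is therefore at least $\frac14\cdot\frac14\cdot96^{-2}>2^{-18}$. ∎

### E. Proof of Corollary 1

By (8), $k_{\varepsilon/t}\le t\,k_\varepsilon$ for all $t\ge1$.

For the upper bound, apply Theorem 1 with $\tau=\sqrt6/(\varepsilon\mu B)$. The MSE on $\mathcal C_\mu$ is at most $\varepsilon^2$, and the budget is $k_{\varepsilon/\sqrt6}\le\sqrt6\,k_\varepsilon$.

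For the lower bound, assume $\varepsilon\le2^{-10}$ and $k_\varepsilon\ge2^{17}$, and take $\tau=2^{-10}/(\varepsilon\mu B)$. This pattern has budget $k\ge2^{-10}k_\varepsilon\ge100$, and $\kappa=2^{-10}/\varepsilon\ge1$. By Theorem 2, an algorithm with at most $2^{-29}k_\varepsilon$ expected evaluations per pixel has MSE at least $2^{-18}/\kappa^2=4\varepsilon^2$ on some instance. ∎

### F. Proof of Theorem 3

*The instances.* Put $q=\lfloor e^{-5}/\mu\rfloor$ and $\gamma=\frac1{40}\sqrt{q/k}\le\frac1{40}$. Split the pixels into $q$ groups of sizes as equal as possible. In each group, give half of the pixels, rounded up, center value $0$ and call them *dark*. Give the others center value $1$ and call them *bright*.

Draw independent uniform unit vectors $\mathbf v_j\in\mathbb R^7$ and independent fair signs $t_j$. Set $\mathbf g_j=(1,0)$ for bright pixels and $\mathbf g_j=(\gamma t_j,\sqrt{1-\gamma^2})$ for dark pixels.

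Patch $j$ consists of its center value followed by $q$ blocks of ten coordinates. The block of its own group is $(\rho,\mathbf v_j,\mathbf g_j)$, where $\rho$ is large, and the other blocks are zero. Use $K_{ij}=e^{-\|\mathbf x_i-\mathbf x_j\|^2/2}$. An affine rescaling of the non-center coordinates, compensated in $\Lambda$, puts the patches in $[0,1]^d$.

Weights between groups are nonrandom and tend to $0$ as $\rho\to\infty$. Within a group,

$$
\ln K_{ij}=-\tfrac12(x_i-x_j)^2-2+\langle\mathbf v_i,\mathbf v_j\rangle+\langle\mathbf g_i,\mathbf g_j\rangle\ge-4.
\tag{11}
$$

Each group has at least $n/(2q)$ pixels, so $D_i\ge e^{-4}n/(2q)\ge\mu n$. All these instances lie in $\mathcal C_\mu$.

*The NLM value reveals the sign.* Fix a dark pixel $i$. Let $S_1$ and $S_0$ be the sums of $e^{\langle\mathbf v_i,\mathbf v_j\rangle}$ over the bright and the dark pixels of its group. For dark $j$, we have $\langle\mathbf g_i,\mathbf g_j\rangle\in\{1,1-2\gamma^2\}$, and $2\gamma^2\le\gamma/20$. For large enough $\rho$, (11) therefore gives

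$$
\Big|\ln\frac{z_i}{1-z_i}+\frac32-\gamma t_i-\ln\frac{S_1}{S_0}\Big|\le\frac\gamma4.
$$

Both sums have $\Theta(n/q)$ terms in $[e^{-1},e]$, and their lengths differ by at most one. Given $\mathbf v_i$, the terms with $j\ne i$ are independent and identically distributed. Hence $\mathbb E\ln^2(S_1/S_0)=O(q/n)$, and

$$
\Pr\big[\,|\ln(S_1/S_0)|>\gamma/4\,\big]=O(k/n)\le1/16
$$

if $C$ is large. Let $z^*=1/(1+e^{3/2})$. The logistic function has slope at least $1/10$ on $[-2,-1]$. So, with probability at least $15/16$,

$$
t_i(z_i-z^*)\ge\gamma/20.
\tag{12}
$$

*The neighborhood is usually a tree.* The edges of $G$ are independent and have probability at most $2k/n$. The ball of radius $R$ around $i$ has expected size at most $2(2k)^R$. Its size thus exceeds $32(2k)^R$ with probability at most $1/16$.

Reveal the ball by breadth-first search, examining only pairs with an undiscovered endpoint. Each non-tree pair in the ball is then either known to be absent or still unexamined. If the size bound holds, a non-tree edge is present with probability at most $512(2k)^{2R+1}/n\le1/16$.

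Finally, $i$ has more than $32k/q$ neighbors in its own group with probability at most $1/16$. Call $G$ *good* if the ball is a tree and this degree bound holds. Then $G$ is good with probability at least $13/16$.

*A tree hides the sign.* Condition on a good $G$, on the estimator's randomness, and on all signs except $t_i$. By rotation invariance, the inner products $\langle\mathbf v_j,\mathbf v_l\rangle$ along the edges of a tree are independent. Their common density is $f(y)=\frac{15}{16}(1-y^2)^2$ on $[-1,1]$.

By (11), flipping $t_i$ translates at most $32k/q$ of the observed log-weights, each by at most $2\gamma$, and leaves the others unchanged. For a translation by $\theta$,

$$
\int\Big(\sqrt{f(y)}-\sqrt{f(y-\theta)}\Big)^2dy\le\theta^2\int\big((\sqrt f\,)'\big)^2=\tfrac52\theta^2.
$$

This squared Hellinger distance is subadditive over independent coordinates, and it bounds the square of the total variation distance. The total variation distance between the laws of the observations under $t_i=1$ and $t_i=-1$ is therefore at most

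$$
\sqrt{(32k/q)\cdot10\gamma^2}=\sqrt{1/5}<1/2.
$$

It follows that $t_i(Z_i-z^*)\le0$ with conditional probability at least $1/4$, and so with unconditional probability at least $13/64$. Combining this with (12),

$$
\Pr\big[\,|Z_i-z_i|\ge\gamma/20\,\big]\ge\frac{13}{64}-\frac1{16}>\frac18.
$$

At least half of the pixels are dark. The MSE averaged over the random instance is thus at least $\gamma^2/6400$. Since $q\ge e^{-5}/(2\mu)$, this is at least $c/(k\mu)$, and some instance attains the bound. ∎
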